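# THE DISCRIMINATION PROBLEM WITHOUT A SLOPE CONDITION: ERROR AVERAGED OVER THE UNKNOWN LEVEL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $M$ map the cube $Q=[0,1]^d$ into $R^d$. At any dose $x\in Q$ an experimenter may take a test observation $Y(x)$ with mean $M(x)$, together with a control observation $Z$ with mean $\alpha$. Both $M$ and the level $\alpha$ are unknown, and only a bound on the variances is given. After $n$ pairs of observations the experimenter must name a dose $\hat\theta_n$ close to the set $R(\alpha)$ of roots of $M(x)=\alpha$.

With a scalar dose this is the discrimination problem of Hamilton [9], restricted to a bounded dose range. The case $d>1$ arises, for example, when $d$ ingredients are adjusted until $d$ mean responses match those of a standard.

Hamilton wanted a solution that requires little knowledge of $M$. His Processes I and II are versions of the Robbins–Monro process [17] with fresh and with pooled controls. Following Sacks [18], he obtained the rate $n^{-1/2}$ by assuming that $M$ crosses $\alpha$ once, with positive slope. Some such condition is needed if the error is to be small at every level, because a flat stretch of $M$ at a height close to $\alpha$ hides the root from any procedure.

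However, $\alpha$ belongs to the control and $M$ to the test preparation. There is usually no reason for $\alpha$ to fall at one of the awkward heights of $M$. This suggests allowing the worst $M$ but averaging over the level. Let $A=A(M)$ be the set of levels at which the boundary values of $M$ force a root, in the sense of Section 2. For $d=1$ these are the levels between $M(0)$ and $M(1)$. Consider

$$\int_A E\,\mathrm{dist}(\hat\theta_n,R(\alpha))\,\pi(d\alpha),\tag{1.1}$$

where $\pi$ is any distribution with a bounded density. The procedure does not know $\pi$.

This paper shows that no condition at the root is then needed.

(a) For $d=1$, (1.1) is $O(n^{-1/2})$ uniformly over *all Borel functions* $M$, when a change of sign is counted as a root.

(b) For every $d$, (1.1) is $O(n^{-1/2})$ uniformly over all maps with a given Lipschitz bound. Neither monotonicity, uniqueness of the root nor a nonsingular derivative is assumed. Under a given Hölder bound with exponent $s\in(1-1/d,1]$, the rate is $n^{-\kappa/2}$, where

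$$\kappa=d-(d-1)/s.\tag{1.2}$$

(c) The exponent $\kappa/2$ is the best possible. For $s<1-1/d$ no procedure makes (1.1) tend to zero uniformly. For $s=1$, designs that do not use the test responses cannot do better than $n^{-1/(d+2)}$.

(d) For bounded monotone maps, possibly discontinuous, and levels in a cube, the averaged error in solving the associated variational inequality is $O(n^{-1/2})$. For a uniformly distributed level the dependence on $d$ is polynomial.

The upper bounds hold for every $n$, and their leading terms contain no factor $\log n$. The procedures also give confidence boxes of the same average size, valid at each individual level. For a fixed $M$, the rates in (a) and (b) hold at almost every fixed level in $A$, so they can be read without reference to $\pi$.

The closest earlier result appears to be that of Zhu, Chatterjee, Duchi and Lafferty [22]. For monotone scalar $M$ they bound the error, up to logarithmic factors, by the width of the set where $M$ is near $\alpha$. Frazier, Henderson and Waeber [8] and Yu, Banerjee and Ritov [21] analyse scalar bisection under conditions at the root. In the worst case noisy bisection does cost a logarithm (Karp and Kleinberg [12]). In several dimensions, even without noise, the worst-case cost of a small residual is a power of the accuracy whose exponent grows with $d$ (Hirsch, Papadimitriou and Vavasis [10]).

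Averaging over a perturbation of a worst-case input is the idea of smoothed analysis (Spielman and Teng [19]). Davis, Drusvyatskiy and Jiang [4] prove asymptotic normality under structural conditions that hold for generic linear perturbations of semialgebraic problems. Areces, Duchi and Sommers [2] use random tilts to find stationary points of convex and monotone problems. Here the error is the distance to an exact root, and the bounds are uniform in $M$. The number (1.2) also occurs in the work of De Lellis and Inauen [7] on the regularity of the Brouwer degree as a function of the level.

Several tools are borrowed: bisection by topological degree (Stenger [20], Kearfott [13]), adaptive refinement under a Lipschitz bound (Kleinberg, Slivkins and Upfal [14]), medians of means (Nemirovsky and Yudin [16]), and error probabilities tied to the share of the budget spent (Audibert and Bubeck [3]). The additional device is a race between two random cuts. It bounds the error of the whole bisection by the cost of certifying one typical cut, and that cost is small on average over $\alpha$.

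Section 2 gives the conditions and defines two procedures, called Processes III and IV to continue Hamilton's numbering. Their properties are derived in Sections 3 and 4. Section 5 contains the lower bounds.

**2. Preliminaries.** Write $|\cdot|$ for the maximum norm, in which distances are measured, and $\|\cdot\|$ for the Euclidean norm. Each observation is a fresh independent draw. Integrals over $\alpha$ may be read as upper integrals, since all upper bounds are obtained from measurable majorants.

Call $x\in Q$ a *root* if $\alpha$ lies in the convex hull of $M(U)$ for every neighbourhood $U$ of $x$ in $Q$. For continuous $M$ this means $M(x)=\alpha$.

For continuous $M$ and a box $Q'\subset Q$ with $\alpha\notin M(\partial Q')$, let $\deg Q'$ be the Brouwer degree of $M-\alpha$ on $Q'$. Three standard properties will be used (Deimling [6], Chapter 1).

- A box of nonzero degree contains a root.
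- The degree is additive when the box is divided by a cut on which $M\neq\alpha$.
- The degree depends only on the homotopy class of the boundary map into $R^d\setminus\{0\}$.

For $d=1$ and arbitrary $M$, put $\deg[a,b]=\frac12\{\operatorname{sgn}(M(b)-\alpha)-\operatorname{sgn}(M(a)-\alpha)\}$. The same properties hold, the first by repeated halving.

Let $A$ consist of the levels for which either $\alpha\in M(\partial Q)$ or $\deg Q\ne0$. By linear homotopy to $x-(\frac12,\dots,\frac12)$, it contains every $\alpha$ such that

$$M_i(x)\le\alpha_i\ \text{ when }x_i=0,\qquad M_i(x)\ge\alpha_i\ \text{ when }x_i=1,\qquad i=1,\dots,d.\tag{2.1}$$

The constants in the following conditions are known to the experimenter.

*Conditions on the observations.*

F 1. $E\|Y(x)-M(x)\|^2\le\sigma^2$ for every $x$, and $E\|Z-\alpha\|^2\le\gamma^2$, where $v^2=\sigma^2+\gamma^2>0$.

F 2. $E\|Y(x)-Z\|^2\le B^2$ for every $x$ and every level considered.

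*Conditions on the regression function.*

M 1. $d=1$ and $M$ is Borel measurable. In this case put $L=v$ and $s=1$.

M 2. $|M(x)-M(x')|\le L|x-x'|^s$ on $Q$, where $1-1/d<s\le1$.

M 3. $M$ is Borel measurable and $\langle M(x)-M(x'),x-x'\rangle\ge0$ on $Q$.

Under M 1 or M 2 one has $0<\kappa\le1$.

Fix the budget $n$ and a number $\delta\in(0,1]$. If only a point estimate is wanted, take $\delta=1$. For $j=0,1,\dots$ define

$$g_j=L2^{-js},\quad b_j=\lceil16v^2g_j^{-2}\rceil,\quad m_j=\min\{m\ge1:2^{-m}\le\delta b_j/n\},\quad n_j=b_jm_j.\tag{2.2}$$

Also put

$$\ell=\log(e/\delta),\qquad\lambda=\log(en/\delta),\qquad\varepsilon=v(\ell/n)^{1/2},\qquad J=\min\{j:g_j\le\varepsilon\}.$$

If $m_j$ independent events each have probability at most $1/16$, then the probability that at least half of them occur is at most

$$2^{m_j}16^{-m_j/2}=2^{-m_j}\le\delta n_j/n.\tag{2.3}$$

A *section* is a set $H(i,u)=\{x\in Q:x_i=u\}$. Its *cells of depth* $j$ are its $2^{j(d-1)}$ closed dyadic subcubes of side $2^{-j}$. When $d=1$, the only cell at each depth is the point $u$.

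To *probe* a cell of depth $j$, take $m_j$ groups of $b_j$ pairs at its centre $x$. Let $\mu$ be the coordinatewise median of the group means of $Y-Z$. If $|\mu_l|>2g_j$ for some $l$, *label* the cell with the first such $l$ and the sign of $\mu_l$.

Call the probe *accurate* if $|\mu-(M(x)-\alpha)|\le g_j$. Under F 1, Chebyshev's inequality and (2.3) show that it is inaccurate with probability at most $\delta n_j/n$. Under M 1 or M 2, a label from an accurate probe gives the strict sign of $M_l-\alpha_l$ throughout the cell.

To *scan* a section, put its cell of depth 0 in a queue and probe the cells of the queue in order. Whenever a cell receives no label, add its $2^{d-1}$ subcells of the next depth to the queue. The scan is complete when the queue is empty.

Suppose that the boundary of a box lies in completely scanned sections. The continuous maps on this boundary that have the labelled signs form a convex set, and none of them vanishes. They therefore have a common degree, the *labelled degree* of the box. Set it equal to zero if there is no such map. When all probes are accurate, it is the true degree.

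**Process III.** In stage 0, put $Q_0=Q$ and $r_0=1$, and scan the $2d$ faces of $Q$ in turn. Stop if the labelled degree is zero. Otherwise put $Q_1=Q$.

In stage $k\ge1$, let $r_k$ be the length of the longest side of $Q_k$, and let $i$ be its direction. Draw $U$ and $U'$ independently and uniformly from the middle third of that side. Scan $H(i,U)$ and $H(i,U')$ together. Always give the next probe to the scan whose total expenditure, including its pending probe, is smaller, breaking ties in a fixed way.

When either scan is complete, cut $Q_k$ along its section and let $Q_{k+1}$ be a part with nonzero labelled degree. Stop if there is none.

At any stage, stop when the next probe would exceed the budget. Report the current box $\hat Q_n$ and its centre $\hat\theta_n$.

**Process IV.** Use (2.2) with $L=B$, $s=1$, and $v$ replaced by $320d^{1/2}B$. Stage $k\ge0$ has size $r_k=2^{-k}$ and a centre $c_k\in Q$, where $c_0$ is the centre of $Q$. Put

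$$Q_k=\{x\in Q:|x-c_k|\le r_k/2\},\qquad Q_k'=\{x\in Q:|x-c_k|\le r_k\}.$$

A *run* of depth $j$ with offset $u\in R^d$ is a projected form of Hamilton's Process I:

$$X_1=c_k,\qquad X_{t+1}=\Pi_{Q_k'}\{X_t-a(Y_t-Z_t-u)\},\qquad a=\frac{d^{1/2}r_k}{2Bb_j^{1/2}}.\tag{2.4}$$

Here $\Pi$ is Euclidean projection and $Y_t$ is taken at $X_t$. The run uses $b_j$ pairs and returns the mean $\bar X$ of $X_1,\dots,X_{b_j}$.

A probe of depth $j$ now consists of $m_j$ runs for each of the $2d$ offsets $\pm g_je_i$. Let $\mu_i^\pm$ be the median of $\bar X_i$ over the runs with offset $\pm g_je_i$. Probe at depths $0,1,\dots$ until $\mu_i^+-\mu_i^-\le2r_k/5$ for every $i$. Then put $c_{k+1}=(\mu^++\mu^-)/2$.

Stop when the next probe would exceed the budget, and report $\hat Q_n=Q_k$ and $\hat\theta_n=c_k$. Accuracy of these probes is defined in Section 4.

The same accounting serves both processes. Let $\rho$ be the size $r_k$ of the stage containing the first inaccurate probe, or of the last stage if there is none. Let $C_k$ be the number of pairs spent in stage $k$, counting nothing after the first inaccurate probe. If all probes are accurate, add the unused pairs to the count of the last stage. Put

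$$W=\sum_kr_kC_k.$$

LEMMA 2.1. *Suppose that, given the past, a probe of $t$ pairs is inaccurate with probability at most $\delta t/n$. Suppose also that, if all probes are accurate, the process stops only for lack of budget. Then all probes are accurate with probability at least $1-\delta$, and $E\rho\le2EW/n$.*

PROOF. The probes use at most $n$ pairs, so the expected number of inaccurate ones is at most $\delta$. If there are none, then $\sum C_k=n$, and $\rho\le W/n$ because $r_k$ does not increase.

For the other case, sum over the probes that have no inaccurate predecessor. Such a probe, of $t$ pairs in stage $k$, contributes at most $r_k\delta t/n$ in conditional expectation. Hence $E(\rho;\text{ some probe is inaccurate})\le\delta EW/n$. ∎

LEMMA 2.2. *For $0<\kappa\le1$ there is a $K$, depending only on $s$ and $\kappa$, such that $n_0\le K(1+v^2L^{-2})\lambda$ and*

$$\sum_{j<J}n_{j+1}(g_j/L)^\kappa+n(g_J/L)^\kappa\le K\{n(\varepsilon/L)^\kappa+\lambda\}.$$

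PROOF. Always $m_j\le K\lambda$. This gives the bound on $n_0$, and also $n_j\le K\lambda$ when $g_j\ge v$.

Suppose that $g_j<v$ and $1\le j\le J$. Put $t=g_j/\varepsilon$, so that $t\ge\frac12$. Then

$$b_j\le17n/(\ell t^2),\qquad m_j\le1+\log_2^+\{\ell t^2/(16\delta)\}\le K\ell t^{1/2}.$$

In both cases $n_{j+1}\le K\{\lambda+n(\varepsilon/g_j)^{3/2}\}$ for $j<J$. The geometric sums $\sum_j(g_j/L)^\kappa$ and $\sum_{j<J}(\varepsilon/g_j)^{3/2-\kappa}$ are bounded, and $g_J\le\varepsilon$. The lemma follows. ∎

**3. Properties of Process III.** In this section $K$ denotes a constant depending only on $d$ and $s$. Under M 1 it is absolute.

Let $\nu$ be the image under $M$ of the sum of Lebesgue measure on $Q$ and surface measure on $\partial Q$. For $d=1$, surface measure is counting measure. Thus $\nu$ has mass $1+2d$. Define

$$D(\alpha,g)=g^{-d}\nu\{y:|y-\alpha|\le g\},\qquad D^*(\alpha)=\sup_{g>0}D(\alpha,g).$$

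For $\alpha\in A$, let $e(\alpha)$ be the expectation of the larger of $\mathrm{dist}(\hat\theta_n,R(\alpha))$ and the longest side of $\hat Q_n$.

THEOREM 3.1. *Let Process III be run under F 1 and either M 1 or M 2. Put*

$$\Delta(p)=pL^d\left(\frac vL\sqrt{\frac\ell n}\right)^{\kappa}+\left(1+\frac{v^2}{L^2}+pL^d\right)\frac\lambda n.$$

(i) *For every $\alpha\in A$, the box $\hat Q_n$ contains a root with probability at least $1-\delta$.*

(ii) *If $\pi$ has a density bounded by $p$, then $\int_Ae(\alpha)\,\pi(d\alpha)\le K\Delta(p)$.*

(iii) *For every $\alpha\in A$, $e(\alpha)\le K\Delta(D^*(\alpha))$. The function $D^*$ depends only on $M$, and $\mathrm{Leb}\{D^*>t\}\le K/t$ for every $t>0$.*

For fixed $\delta$ the first term of $\Delta$ dominates as $n\to\infty$. It has order $n^{-1/2}$ under M 1, and in every dimension when $s=1$.

PROOF. Fix $\alpha\in A$. Let $N_j(i,u)$ count the cells of depth $j$ in $H(i,u)$ whose centres $x$ satisfy $|M(x)-\alpha|\le3g_j$. Define the nonrandom function

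$$f(i,u)=n_0+2^{d-1}\sum_{j<J}n_{j+1}N_j(i,u)+nN_J(i,u).\tag{3.1}$$

The argument rests on two lemmas.

LEMMA 3.1. *$C_0\le\sum_i\{f(i,0)+f(i,1)\}$. In a stage $k\ge1$ with direction $i$,*

$$C_k\le2\min\{f(i,U),f(i,U')\}.$$

LEMMA 3.2. $E\sum_{k\ge1}r_kC_k\le36\sum_i\int_0^1f(i,u)\,du.$

PROOF OF LEMMA 3.1. A cell of depth $j$ left unlabelled by an accurate probe is counted in $N_j$. Suppose that $N_J(i,u)=0$ and that all probes so far are accurate. Then the scan of $H(i,u)$ does not go beyond depth $J$, and its expenditure, including its pending probe, is at most $f(i,u)$. If instead $N_J(i,u)>0$, then $f(i,u)\ge n\ge C_k$.

Any unused pairs are fewer than the size of the probe that was refused. The bound on $C_0$ follows.

For $k\ge1$, consider the last probe, performed or refused, that is selected in the stage while all earlier probes are accurate. Let $t$ be the expenditure of its scan including this probe. Let $t'$ be the expenditure of the other scan including its pending probe. The selection rule gives $t\le t'$.

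The other scan has actually spent at most $t$. Indeed, when its last probe was selected, its resulting total did not exceed the pending total of the first scan. Therefore $C_k\le2t=2\min(t,t')$. Applying the first paragraph to each scan gives the result. ∎

PROOF OF LEMMA 3.2. Put $h_i(t)=\mathrm{Leb}\{u\in[0,1]:f(i,u)>t\}$. The variables $U$ and $U'$ are independent and uniform on an interval of length $r_k/3$. Hence, at the start of a stage with direction $i$,

$$E(C_k\mid\text{past})\le2\int_0^\infty\min\{1,3h_i(t)/r_k\}^2\,dt.$$

Along the stages with direction $i$, each size is at most $\frac23$ of the preceding one. So on every sample path, and for every $h>0$, summation over these stages gives

$$\sum_kr_k\min\{1,3h/r_k\}^2=\sum_{r_k\le3h}r_k+\sum_{r_k>3h}\frac{9h^2}{r_k}\le9h+9h.\tag{3.2}$$

Integrate over $t$, use $\int_0^\infty h_i(t)\,dt=\int_0^1f(i,u)\,du$, and sum over $i$. ∎

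PROOF OF THEOREM 3.1, CONCLUDED. While all probes are accurate, the current box contains a root and the process can stop only for lack of budget. If $\alpha\in M(\partial Q)$, this is because stage 0 cannot be completed. Otherwise it follows from $\deg Q\ne0$ and additivity of the degree. Lemma 2.1 now gives (i).

The box whose size is $\rho$ contains both a root and $\hat Q_n$. Thus $e(\alpha)\le E\rho\le2EW/n$.

On a cell counted in $N_j$ one has $|M-\alpha|\le4g_j$. Therefore $N_j(i,u)$ is at most $2^{j(d-1)}$ times the surface measure of the part of $H(i,u)$ where this inequality holds. Also $2^{j(d-1)}=(L/g_j)^{d-\kappa}$. Lemmas 3.1 and 3.2 and Fubini's theorem give

$$EW\le Kn_0+KL^d\Big\{\sum_{j<J}n_{j+1}(g_j/L)^\kappa D(\alpha,4g_j)+n(g_J/L)^\kappa D(\alpha,4g_J)\Big\}.\tag{3.3}$$

For every $g>0$,

$$\int D(\alpha,g)\,\pi(d\alpha)=g^{-d}\int\pi\{\alpha:|\alpha-y|\le g\}\,\nu(dy)\le2^d(1+2d)p.$$

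Integrating (3.3) and applying Lemma 2.2 proves (ii). Replacing $D$ by $D^*$ in (3.3) proves the first assertion of (iii). The second is the Hardy–Littlewood maximal inequality for the finite measure $\nu$. ∎

*Comment.* The second cut is what produces the square in (3.2). With one cut, every stage with $r_k>3h$ would contribute $3h$, and the bound would acquire a logarithm.

The restriction to $A$ disappears if solutions on the boundary are admitted. Let

$$V(\alpha)=\{x\in Q:\langle M(x)-\alpha,x'-x\rangle\ge0\text{ for every }x'\in Q\}.$$

COROLLARY 3.1. *Assume F 1 and M 2, and let $\pi$ have a density bounded by $p$. Suppose that $\sup_x|M(x)-\alpha|\le B$ for $\pi$-almost every $\alpha$, with $B$ known. Then there is an estimate with*

$$\int E\,\mathrm{dist}(\hat\theta_n,V(\alpha))\,\pi(d\alpha)\le K'n^{-\kappa/2},$$

*where $K'$ depends only on $d,s,L,B,v$ and $p$.*

PROOF. On $[-1,2]^d$ define $\tilde M(y)=M(\Pi_Qy)+B(y-\Pi_Qy)$. This map can be observed by sampling at $\Pi_Qy$ and adding a known vector. After its domain is rescaled to $Q$, it satisfies M 2 with constant $3(L+B)$, and it satisfies (2.1).

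If $\tilde M(y)=\alpha$, then $\alpha-M(\Pi_Qy)$ is an outward normal to $Q$ at $\Pi_Qy$, so $\Pi_Qy\in V(\alpha)$. Apply Theorem 3.1 with $\delta=1$ and project the estimate onto $Q$. ∎

*Comment.* If $M=\nabla\varphi$ is Lipschitz, then $V(\alpha)$ is the set of Karush–Kuhn–Tucker points of $\varphi(x)-\langle\alpha,x\rangle$ on $Q$. The corollary locates one of them with averaged error $O(n^{-1/2})$, although $\varphi$ need not be convex.

**4. Properties of Process IV.** For monotone maps continuity is unnecessary, and the exponential dependence on $d$ of the constants of Section 3 can be avoided. In this section $K$ is absolute. For every $\alpha\in R^d$ define

$$S(\alpha)=\{\theta\in Q:\langle M(x)-\alpha,x-\theta\rangle\ge0\text{ for every }x\in Q\}.$$

This is the weak vector form of Hamilton's sign condition. Under M 3 the set $S(\alpha)$ contains every solution of $M(x)=\alpha$. It is nonempty for every monotone $M$ on a compact convex set (Debrunner and Flor [5]).

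Let $e(\alpha)$ now be the expectation of the larger of $\sup_{\theta\in S(\alpha)}|\hat\theta_n-\theta|$ and the longest side of $\hat Q_n$. Put

$$\omega(\alpha,g)=\max_{i,\pm}\ \sup\{|z-\theta|:\theta\in S(\alpha),\ z\in S(\alpha\pm ge_i)\}.$$

THEOREM 4.1. *Let Process IV be run under F 2 and M 3.*

(i) *With probability at least $1-\delta$, $S(\alpha)\subset\hat Q_n$.*

(ii) *If $\pi$ is carried by a cube of side $w$ parallel to the axes and has a density bounded by $p$, then*

$$\int e(\alpha)\,\pi(d\alpha)\le K\{d^{7/2}pw^{d-1}B(\ell/n)^{1/2}+d^2\lambda/n\}.$$

(iii) *If $\omega(\alpha,g)\le hg$ for every $g>0$, then*

$$e(\alpha)\le K\{d^{3/2}hB(\ell/n)^{1/2}+d^2\lambda/n\}.$$

Part (ii) needs the following lemma. It is an explicit form of the fact that monotone maps have bounded variation (Alberti and Ambrosio [1]).

LEMMA 4.1. *Under M 3, $\int_T\omega(\alpha,g)\,d\alpha\le4d^2w^{d-1}g$ for every cube $T$ of side $w$ parallel to the axes.*

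PROOF. Let $\theta\in S(\alpha)$ and $\theta'\in S(\alpha')$. Adding the two defining inequalities at $x=(\theta+\theta')/2$ gives $\langle\alpha'-\alpha,\theta'-\theta\rangle\ge0$. Thus $S$ is monotone, and its graph is closed.

Along a line parallel to $e_i$, the intervals $\{\theta_i:\theta\in S(\alpha)\}$ are ordered, so all but countably many are points. Hence $S$ is single-valued almost everywhere. It is enough to prove that, for all $i$ and $l$,

$$\int_T|S_l(\alpha\pm ge_i)-S_l(\alpha)|\,d\alpha\le2w^{d-1}g.$$

Convolution with a smooth probability density preserves monotonicity and keeps the values in $Q$. So one may assume that $S$ is smooth. It then suffices to show that $\int|\partial_iS_l|\le2w^{d-1}$ over every translate of $T$.

For $l=i$ this follows from $\partial_iS_i\ge0$ and $0\le S_i\le1$. For $l\ne i$, fix the other $d-2$ coordinates. Then $(S_i,S_l)$ is a monotone map of a square of side $w$ into the unit square. Write its Jacobian matrix as

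$$\begin{pmatrix}p_1&c-a\\c+a&p_2\end{pmatrix},\qquad p_1,p_2\ge0,\quad c^2\le p_1p_2.$$

Over the square, $\int|c|\le\frac12\int(p_1+p_2)\le w$.

Adding $\eta>0$ times the identity makes the map injective, with image in a square of side $1+\eta w$. Changing variables and letting $\eta\to0$ shows that the determinant has integral at most 1. The determinant is at least $a^2$, so $\int|a|\le w$ by the Cauchy–Schwarz inequality. Integration over the other coordinates finishes the proof. ∎

PROOF OF THEOREM 4.1. Consider a run of depth $j$ with offset $u$ in stage $k$. Drop the subscripts from $r_k,c_k,b_j$ and $g_j$, and put

$$G=\sup_{z\in Q_k'}b^{-1}\sum_{t\le b}\langle M(X_t)-\alpha-u,X_t-z\rangle,\qquad\xi_t=Y_t-Z_t-M(X_t)+\alpha.$$

Expand $\|X_{t+1}-z\|^2$ and sum over $t$, as in [15]. Since $\|z-c\|\le d^{1/2}r$,

$$bG\le\frac{dr^2}{2a}+\frac a2\sum\|Y_t-Z_t-u\|^2+\Big|\sum\langle\xi_t,X_t-c\rangle\Big|+d^{1/2}r\Big\|\sum\xi_t\Big\|.$$

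By F 2 and $\|u\|\le B$, each of these four nonnegative terms has expectation at most $d^{1/2}rBb^{1/2}$. Since $b\ge1280^2dB^2/g^2$, Markov's inequality gives $P(G>rg/20)\le1/16$.

Call a probe accurate if, for each offset, more than half of the runs have $G\le rg/20$. By (2.3), a probe of $2dn_j$ pairs is inaccurate with probability at most $2d\delta n_j/n$. Thus Lemma 2.1 applies.

Take $u=ge_i$. If $\theta\in S(\alpha)$ and $z\in S(\alpha+2ge_i)$, the definition of $S$ gives

$$g(\theta_i-\bar X_i)\le G\quad\text{if }\theta\in Q_k',\qquad g(\bar X_i-z_i)\le G\quad\text{if }z\in Q_k'.\tag{4.1}$$

The reflected inequalities hold for $u=-ge_i$.

Suppose that $S(\alpha)\subset Q_k$ and that the probe is accurate. The first inequality of (4.1) yields

$$\mu_i^--r/20\le\theta_i\le\mu_i^++r/20\qquad\text{for every }\theta\in S(\alpha).$$

If the stage ends, then $|\theta-c_{k+1}|\le r/4$, so $S(\alpha)\subset Q_{k+1}$. Induction proves (i).

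Write $\omega_j=\omega(\alpha,2g_j)$, and suppose in addition that $\omega_j\le r/10$. Then the points $z$ in (4.1) lie in $Q_k'$, and the second inequality gives

$$\mu_i^+-\mu_i^-\le2\omega_j+r/10\le2r/5.$$

So the stage ends. It follows that

$$C_k\le2dn_0+2d\sum_{j<J}n_{j+1}1\{r_k<10\omega_j\}+n1\{r_k<10\omega_J\}.$$

Multiplying by $r_k=2^{-k}$ and summing gives

$$W\le4dn_0+40d\sum_{j<J}n_{j+1}\omega_j+20n\omega_J.\tag{4.2}$$

Whatever the data, $|c_{k+1}-c_k|\le r_k$. Hence $e(\alpha)\le3E\rho\le6EW/n$.

If $\ell>n$, then $\lambda/n>1$ and (ii) and (iii) are trivial. Otherwise $\lambda/n\le2(\ell/n)^{1/2}$, and (iii) follows from (4.2) and Lemma 2.2 with $s=\kappa=1$. For (ii), first integrate (4.2) using Lemma 4.1. The same calculation then applies with $h=4d^2pw^{d-1}$. ∎

*Comment.* If $M$ is strongly monotone with modulus $\beta$, then (iii) holds with $h=1/\beta$, although the process does not know $\beta$. The adaptive methods of Juditsky and Nesterov [11] for convex minimization pay a logarithmic factor for an unknown modulus. Here a power of $d$ is paid instead.

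**5. Optimal design.** Let the test and control errors be normal with covariances $(\sigma^2/d)I$ and $(\gamma^2/d)I$, and let $\pi$ be uniform on $Q$. For $0<s\le1$, let $\mathcal M_s$ be the class of maps with $|M(x)-M(x')|\le4|x-x'|^s$.

Let $\mathcal R_n$ be the minimax value of (1.1) over $\mathcal M_s$. All procedures with at most $n$ test and $n$ control observations are allowed, including those that pool the controls. Below, $c$ denotes a positive constant that does not depend on $n$.

THEOREM 5.1. (i) *For every $d$ and $s$, $\mathcal R_n\ge\frac18\min\{\frac12,v(2dn)^{-1/2}\}$.*

(ii) *If $d\ge2$ and $1-1/d\le s<1$, then for every $\eta>0$ there is a $c$ with $\mathcal R_n\ge cn^{-\kappa/2-\eta}$.*

(iii) *If $s<1-1/d$, then $\mathcal R_n\ge c$.*

Together with Theorem 3.1, this gives

$$\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac12\max\Big\{0,\ d-\frac{d-1}s\Big\}.$$

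When $d=1$ or $s=1$, the exact order of $\mathcal R_n$ is $n^{-1/2}$.

The proof uses a testing bound and a construction. A *homothety* is a map $x\mapsto\beta x+y$ with $\beta>0$.

LEMMA 5.1. *Let $M\in\mathcal M_s$ with $Q\subset A(M)$, and let $\|t\|\le v(2dn)^{-1/2}$. Let $T\subset Q\cap(Q-t)$ be a Borel set such that $R(\alpha)$ and $R(\alpha+t)$ are at distance at least $\zeta$ for every $\alpha\in T$. Then $\mathcal R_n\ge\zeta\,\mathrm{Leb}(T)/4$.*

LEMMA 5.2. *Let $d\ge2$, and let $a\ge2$ and $q$ be positive integers with $m=q^{d-1}\le a^d$. Choose $m$ tiles from the regular subdivision of $Q$ into cubes of side $1/a$. There are $m$ disjoint source cubes of side $1/(4q)$, interior to $Q$ and centred on $H(d,\frac12)$, and a Lipschitz map $\Phi:Q\to Q$ with the following properties.*

- *$\Phi$ is the identity on $\partial Q$.*
- *$\Phi$ maps the source cubes onto the respective tiles by homotheties.*
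- *The interior of each chosen tile has no preimage outside its source cube.*

PROOF OF LEMMA 5.1. If $\gamma\ge\sigma$, compare the problems $(M,\alpha)$ and $(M,\alpha+t)$. Otherwise compare $(M,\alpha)$ and $(M-t,\alpha)$. In either case the root sets are $R(\alpha)$ and $R(\alpha+t)$.

By the chain rule, the Kullback–Leibler divergence under any design is at most

$$\frac{nd\|t\|^2}{2\max(\sigma^2,\gamma^2)}\le\frac12.$$

By Pinsker's inequality the total variation distance is at most $\frac12$. For $\alpha\in T$, the two expected errors therefore add to at least $\zeta/2$. Integrate over $T$. ∎

PROOF OF LEMMA 5.2. Divide $H(d,\frac12)$ into $q^{d-1}$ equal cubes, and centre a $d$-dimensional cube of side $1/(2q)$ at the centre of each. There is a diffeomorphism $\Gamma$ of $Q$, equal to the identity near $\partial Q$, that maps these cubes by homotheties onto the cubes of side $1/(2a)$ concentric with the chosen tiles.

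To obtain $\Gamma$, shrink the cubes, translate them one at a time along paths that avoid the others, and expand them. Each motion is the flow of a vector field that is cut off outside a small neighbourhood of the moving cube. The paths exist because $d\ge2$.

Let $\Lambda$ act on each coordinate as follows. On each interval $[k/a,(k+1)/a]$ it is constant on each outer quarter, and it maps the middle half affinely and increasingly onto the whole interval. Then $\Lambda\Gamma$ has the last two properties for the cubes of side $1/(2q)$.

Define $\Phi$ on the central cube of side $\frac12$ to be $\Lambda\Gamma$ with its domain rescaled. On the remaining collar, along the ray from the centre to $y\in\partial Q$, interpolate linearly from $\Lambda(y)$ to $y$. Since $\Lambda$ maps each face into itself, the collar is mapped into $\partial Q$. All three properties now hold. ∎

PROOF OF THEOREM 5.1. For (i), apply Lemma 5.1 with $M(x)=x$, $\zeta=\min\{\frac12,v(2dn)^{-1/2}\}$, $t=\zeta e_d$ and $T=Q\cap(Q-t)$.

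For the other parts put $b=4q$. In case (ii) take $a=\lceil b^s\rceil$ with $q$ large. In case (iii) take $q=z^d$ and $a=z^{d-1}$ with $z$ a large integer. In both cases $b^s\le a\le b$ and $m\le a^d$. Define $\kappa'$ by $m/a^d=a^{-\kappa'}$. In case (ii), $\kappa'\to\kappa$ as $q\to\infty$. In case (iii), $\kappa'=0$.

Let $P_k$ and $T_k$ be the homotheties of $Q$ onto the $k$th source cube and the $k$th tile. Let $\Phi_0$ be the identity. Define $\Phi_{l+1}$ to be $T_k\Phi_lP_k^{-1}$ on the $k$th source cube and $\Phi$ elsewhere. These maps are continuous, because each is the identity on $\partial Q$.

By induction, $\Phi_l$ maps $m^l$ cubes of side $b^{-l}$, all centred on $H(d,\frac12)$, by homotheties onto nonoverlapping tiles of side $a^{-l}$. The interiors of these tiles have no other preimages. Also, with $K$ independent of $j$ and $l$,

$$\mathrm{Lip}(\Phi_j)\le K(b/a)^j,\qquad\sup|\Phi_l-\Phi_j|\le a^{-j}\quad(j\le l).$$

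If $b^{-j-1}<|x-x'|\le b^{-j}$ with $j<l$, it follows that

$$|\Phi_l(x)-\Phi_l(x')|\le(K+2)a^{-j}\le(K+2)b^s|x-x'|^s.$$

If $|x-x'|\le b^{-l}$, the Lipschitz bound gives $|\Phi_l(x)-\Phi_l(x')|\le K|x-x'|^s$. So the Hölder constants of the $\Phi_l$ are bounded.

Let $\Psi_l$ be a copy of $\Phi_l$, with domain and range both scaled to the central cube of side $\tau$, and extended by the identity. The Hölder constant of $\Psi_l$ minus the identity is $O(\tau^{1-s})$, uniformly in $l$. Fix $\tau$ so that this constant is at most 1.

Let $\chi$ be the continuous function that equals $2u$ on $[0,\frac14]$, $\frac12$ on $[\frac14,\frac34]$ and $2u-1$ on $[\frac34,1]$. Put

$$M(x)=\Psi_l(x_1,\dots,x_{d-1},\chi(x_d)).$$

Then $M\in\mathcal M_s$, and (2.1) holds for every $\alpha\in Q$.

Let $T$ be the union of the open lower halves, in direction $e_d$, of the $m^l$ scaled tiles. Let $t=\frac12\tau a^{-l}e_d$. For $\alpha\in T$, every root at level $\alpha$ has $x_d<\frac14$, while every root at level $\alpha+t$ has $x_d>\frac34$.

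Take the least $l$ with $\|t\|\le v(2dn)^{-1/2}$. Then

$$\mathrm{Leb}(T)=\tfrac12\tau^da^{-l\kappa'}\ge cn^{-\kappa'/2}.$$

Lemma 5.1 with $\zeta=\frac12$ proves (ii) and (iii). ∎

*Comment.* The average over $\alpha$ cannot be replaced by a supremum. For the monotone Lipschitz map $(x_1,\dots,x_{d-1},\chi(x_d))$, levels with $\alpha_d$ just below and just above $\frac12$ have roots at distance more than $\frac12$. The comparison in Lemma 5.1 keeps the worst-case error at least $\frac18$ for every $n$.

Averaging is also not enough by itself. The doses must be chosen sequentially.

THEOREM 5.2. *Let $\sigma>0$. Suppose that all doses are chosen before any test response is seen, possibly with knowledge of $\alpha$. Then the supremum of (1.1) over the monotone members of $\mathcal M_1$ is at least $cn^{-1/(d+2)}$.*

PROOF. Let $1/h$ be the least positive integer for which $ndh^{d+2}\le8\sigma^2$. Divide $Q$ into cubes of side $h$ with centres $x_k$. Put $\phi(x)=\min\{1,(2-4|x|)^+\}$ and

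$$M(x)=x+z+\frac h8\sum_k\epsilon_k\,\phi\Big(\frac{x-x_k}h\Big)e_1.$$

Here $z$ is uniform on $[-1,1]^d$ and the $\epsilon_k$ are independent random signs. The last term has Lipschitz constant at most $\frac12$ in either norm and vanishes on $\partial Q$. So $M$ is monotone, injective and in $\mathcal M_1$, and $\alpha\in A$ whenever $\alpha-z\in Q$.

Fix $\alpha\in Q$ and the design, which is independent of $z$ and the signs. At least half of the cubes have at most $2nh^d$ doses in their interiors. With probability at least $8^{-d}/2$, the point $\alpha-z$ is within $h/8$ of the centre $x_k$ of such a cube. The root is then $\alpha-z-\epsilon_k(h/8)e_1$.

Given $z$ and the other signs, the two values of $\epsilon_k$ give roots $h/4$ apart. The corresponding distributions have divergence at most $ndh^{d+2}/(16\sigma^2)\le\frac12$. So the conditional mean error is at least $h/16$. Integrate over $\alpha$, and bound the average over $M$ by the supremum. ∎

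Processes III and IV compare each test observation only with its own control, while Theorem 5.1 permits any use of the controls. Thus pooling cannot improve the minimax exponent, and for $d=1$ or $s=1$ it can gain at most a constant factor. This agrees with Hamilton's finding, for a smooth crossing, that pooling need not help.

The constants obtained here are large, and no claim of asymptotic efficiency is made. For $d\ge2$ and $1-1/d<s<1$, the upper and lower bounds are shown to agree only in their exponents. At $s=1-1/d$ it remains open whether $\mathcal R_n$ tends to zero.
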